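# The Price of Slicing in the Differentially Private Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Rakotomamonjy and Ralaivola showed that adding Gaussian noise to random projections turns the sliced Wasserstein distance into another distance, DP-SWD. We determine how far this qualitative statement can be strengthened. For distributions on a fixed ball and a fixed noise level, we ask by what factor the population DP-SWD can underestimate a smoothed Wasserstein distance of size at least $w$. Let $w\to0$ and $L=\log(1/w)$. In any fixed dimension $d\ge2$ and for any order $1<q<\infty$, the worst factor is $\exp((c_q+o(1))L/\log L)$. The constant $c_q$ is explicit, independent of $d$, equal for conjugate orders, and largest at $c_2=\log2$. For $q=1$ the factor is of order $(L/\log L)^{d-1}$. For $q=2$ we also find the logarithmic asymptotics uniformly in $d$: the factor is $w^{-o(1)}$ exactly when $d\le L^{1+o(1)}$.

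## 1. Introduction

The mechanism of Rakotomamonjy and Ralaivola (2021) projects a private dataset on random directions and perturbs each projection with Gaussian noise. Its population counterpart, DP-SWD, serves as a training loss. The justification is their Property 1: the loss vanishes only when the two distributions agree. Training, however, makes a loss small rather than zero, so one needs to know what a small value certifies.

DP-SWD is the sliced distance between the two distributions after each is convolved with a $d$-dimensional Gaussian. The natural benchmark is therefore the smoothed Wasserstein distance, which is the full transport cost between those convolutions. Without noise, slicing is known to be very lossy. On a ball, the best Hölder exponent in a bound of $W_q$ by its sliced version is $1/d$ for $q=1$ (Carlier et al., 2025) and $2/(d+2)$ for $q=2$ (Zighem, 2026). We show that in fixed dimension the privacy noise raises the exponent to $1-o(1)$, but never gives a linear bound.

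Our contributions, all for bounded supports and a fixed noise level, are matching upper and lower bounds on the loss due to slicing:

i) for $1<q<\infty$ and fixed $d\ge2$, we find the exact constant in the exponent;

ii) for $q=1$ and fixed $d\ge2$, we find the loss up to constant factors;

iii) for $q=2$, we find the asymptotics of its logarithm uniformly over all $d\ge2$, and show that two interlaced regular polygons attain them.

The lower bounds hold for every law of directions that is chosen independently of the data.

**Outline.** Section 2 sets up the problem. Section 3 reduces it to an extremal problem for polynomials and gives the main results. Section 4 draws consequences for distribution matching, and Section 5 discusses earlier work. The longer proofs are in the appendix.

## 2. Problem Statement and Background

### 2.1 The Distortion of Slicing

Let $\mu,\nu$ be probability measures on the closed centered ball $\mathbb B_R\subset\mathbb R^d$. Let $\mathcal N_\sigma$ be the centered Gaussian with covariance $\sigma^2I$, and let $\mathcal R_u$ be the push-forward by $x\mapsto u\cdot x$. With $u$ uniform on the unit sphere, put
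$$W=W_q(\mu*\mathcal N_\sigma,\nu*\mathcal N_\sigma),\qquad W_u=W_q(\mathcal R_u\mu*\mathcal N_\sigma,\mathcal R_u\nu*\mathcal N_\sigma),$$
$$S=\mathrm{DP}_\sigma\mathrm{SWD}_q(\mu,\nu)=(\mathbb E_uW_u^q)^{1/q}.$$
Projections are contractions, so $S\le\max_uW_u\le W$.

**Definition 1.** The *distortion of slicing at scale $w$* is
$$D_{q,d}(w)=\sup\{W/S:\ \mu,\nu\text{ supported in }\mathbb B_R,\ W\ge\sigma w\}.$$

By scaling, it depends on $R$ and $\sigma$ only through $\rho=R/\sigma$. From now on $\sigma=1$, the radius $\rho>0$ is fixed, and $L=\log(1/w)\to\infty$.

Constants $c,C>0$ may change from line to line. They depend only on $q,d,\rho$ unless stated otherwise. We write $\epsilon_m$ for any quantity of the form $(C/\sqrt m)^m$.

**Remark 1.** The least $m$ with $\epsilon_m\le w/2$ and the largest $m$ with $(c/\sqrt m)^m\ge w$ both equal $(2+o(1))L/\log L$.

### 2.2 Moments and Hermite Polynomials

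Let $\gamma$ be the standard Gaussian density and $Z\sim\gamma$. Let $\eta=\mu-\nu$. For $\xi\in\mathbb C^d$, with the bilinear dot product, set
$$F(\xi)=\int e^{\xi\cdot y}\,d\eta(y)=\sum_{j\ge1}F_j(\xi),\qquad F_j(\xi)=\frac1{j!}\int(\xi\cdot y)^j\,d\eta(y),\qquad F_{\le m}=\sum_{j\le m}F_j.$$
For a function $P$ on $\mathbb C^d$, write $P_u(\tau)=P(\tau u)$ for $\tau\in\mathbb C$. Projecting $\mu,\nu$ on $u$ replaces $F$ by $F_u$.

The map $\mathcal HP(x)=\mathbb EP(x+iZ)$ sends monomials to Hermite polynomials. For $P=\sum p_\alpha\xi^\alpha$ we put
$$\|P\|_{\mathcal H}^2=\|\mathcal HP\|_{L^2(\gamma)}^2=\sum\alpha!\,|p_\alpha|^2.$$

We use two published results.

* **Continuity equation** (Ambrosio et al., 2008, Theorem 8.3.1). Let $1<q<\infty$. If a narrowly continuous curve of probability measures solves $\partial_s\pi_s+\operatorname{div}(\pi_sV_s)=0$, then $W_q(\pi_0,\pi_1)\le\int_0^1\|V_s\|_{L^q(\pi_s)}\,ds$.
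* **Hypercontractivity** (Nelson, 1973). For $s\ge2$, a polynomial $g$ of degree at most $m$ satisfies $\|g\|_{L^s(\gamma)}\le(s-1)^{m/2}\|g\|_{L^2(\gamma)}$. Minkowski's inequality extends this to $\mathbb R^d$-valued $g$.

## 3. Sharp Distortion of the Smoothed Sliced Wasserstein Distance

### 3.1 From Transport Costs to Polynomials

For $1<q<\infty$ and a polynomial $P$, define
$$Q(\xi)=\frac{|\operatorname{Re}\xi|^2}{2(q-1)}+\frac{|\operatorname{Im}\xi|^2}2,\qquad N(P)=\sup_{\mathbb C^d}|P|e^{-Q},\qquad N_K(P)=\sup_uN(P_u).$$
Thus $N_K$ is the same supremum as $N$, restricted to the cone $K=\{\tau u:\tau\in\mathbb C,\ u\in\mathbb R^d\}$. We also use
$$N_0(P)=\sup_{b\in\mathbb R^d}|P(ib)|e^{-|b|^2/2}\le N(P).$$

The first lemma says that $N$ measures the smoothed transport cost.

**Lemma 1.** *Let $1<q<\infty$, $d,m\ge1$ and $0\le r\le1$. If $\mu,\nu$ are supported in $\mathbb B_{r\rho}$ and $P=F_{\le m}$, then*
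$$W\le e^{C\sqrt m}N(P)+r^m\epsilon_m,\qquad N(P)\le e^{C\sqrt m}W+\sup_{|\xi|\le C\sqrt m}|F-P|.$$
*The last supremum is at most $\epsilon_m$.*

*Proof.* See Appendix A.1. ∎

The second says that every real polynomial vanishing at $0$ occurs, up to a scalar.

**Lemma 2.** *Let $P\ne0$ have real coefficients and degree at most $m$, with $P(0)=0$ and $N_0(P)\le1$. There are $\mu,\nu$ on $\mathbb B_\rho$ and $\lambda\ge(c/\sqrt m)^m$ such that $F_{\le2m}=\lambda P$.*

*Proof.* See Appendix A.2. ∎

It remains to compare $N$ with $N_K$. Write $x\ominus y=(x-y)/(1-xy)$.

**Definition 2.** For $1<q<\infty$, let $\kappa=|1-2/q|$. Let $t_q$ be the largest $t\in(0,1)$ such that
$$t\ominus\kappa a\ \le\ \frac{1+(t\ominus a)^2}2\qquad\text{for all }a\in[0,t].\tag{1}$$
Set $c_q=\log(1/t_q)$.

**Property 1.** *The constant is well defined, and $c_q=c_{q/(q-1)}$. We have $c_2=\log2$ and $0<c_q<\log2$ for $q\ne2$. Moreover $c_q\to0$ as $q\to1$ or $q\to\infty$.*

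*Proof.* Condition (1) is closed in $t$ and holds at $t=1/2$. At $a=t$ it reads $t(1-\kappa)/(1-\kappa t^2)\le1/2$. This fails near $t=1$, and for $\kappa=0$ it fails whenever $t>1/2$. If $\kappa>0$, then (1) is strict for every $a$ at $t=1/2$, so $t_q>1/2$. Conjugate orders have the same $\kappa$. Finally, for fixed $t<1$, (1) is strict at $\kappa=1$, so it holds for $\kappa$ near $1$. ∎

Numerically, $c_4=c_{4/3}\approx0.35$.

**Lemma 3.** *Let $d\ge2$ and $1<q<\infty$. Let $A(m)$ be the supremum of $N(P)/N_K(P)$ over nonzero complex polynomials of degree at most $m$. Then*
$$e^{c_qm/2-o(m)}\le A(m)\le e^{c_qm/2}.$$

*Proof.* See Appendix A.3. ∎

### 3.2 Distortion in Fixed Dimension

**Theorem 1.** *Fix $d\ge2$, $\rho>0$ and $1<q<\infty$. As $w\to0$,*
$$\log D_{q,d}(w)=(c_q+o(1))\frac L{\log L}.$$
*The same holds if $S$ is replaced by $\max_uW_u$ in Definition 1.*

*Proof. Upper bound.* Polynomials of degree at most $m$ restrict to a rotation-invariant space of functions on the sphere. Its reproducing kernel is bounded by its dimension, which is at most $(m+1)^d$. Applying this to $u\mapsto P(\tau u)$ for each $\tau$ gives
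$$N_K(P)\le(m+1)^d\,\mathbb E_uN(P_u).$$
Combine Lemma 1 in dimension $d$, Lemma 3, this inequality, and Lemma 1 on each slice. The result is
$$W\le e^{c_qm/2+C\sqrt m}S+\epsilon_m.$$
Now take the least $m$ with $\epsilon_m\le w/2$ and use Remark 1.

*Lower bound.* Take $P$ of degree at most $m$ with $N(P)/N_K(P)\ge e^{c_qm/2-o(m)}$. Both norms are invariant under conjugation of the coefficients, so we may take $P$ real at the cost of a factor $2$. Since $|P(0)|\le N_K(P)$, subtracting $P(0)$ costs at most another factor $4$ for large $m$. Normalize $N(P)=1$, so that $N_K(P)\ge2^{-m/2}$ by Lemma 3.

Take $\mu,\nu,\lambda$ from Lemma 2. Lemma 1 at degree $2m$ gives
$$\lambda\le e^{C\sqrt m}W+(C/m)^m,\qquad\max_uW_u\le e^{C\sqrt m}\lambda N_K(P)+(C/m)^m.$$
The remainders are negligible compared with $\lambda2^{-m/2}$. Hence $W\ge(c/\sqrt m)^m$ and $W/\max_uW_u\ge e^{c_qm/2-o(m)}$. Remark 1 concludes. ∎

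At $q=1$ the distortion is still unbounded, but it is much smaller and its order depends on $d$.

**Theorem 2.** *Fix $d\ge2$ and $\rho>0$. For all small enough $w$,*
$$c\,(L/\log L)^{d-1}\le D_{1,d}(w)\le C\,(L/\log L)^{d-1}.$$

*Proof.* See Appendix A.4. ∎

### 3.3 Distortion in All Dimensions

Let
$$\Lambda(d,m)=\frac{\mathbb E|Z|^{2m}}{m!}=\prod_{j=0}^{m-1}\frac{d+2j}{j+1}.$$

**Lemma 4.** *Let $q=2$ and $d,m\ge2$. All constants in this lemma depend only on $\rho$.*

*(a) All $\mu,\nu$ on $\mathbb B_\rho$ satisfy $W\le e^{C\sqrt m}\Lambda(d,m)^{1/2}S+\epsilon_m$.*

*(b) Let $\mu$ be uniform on the vertices of a centered regular $m$-gon of radius $\rho$, and let $\nu$ be its rotation by $\pi/m$ in the same plane. Then $W\ge(c/\sqrt m)^m$ and $W\ge e^{-C\sqrt m}\Lambda(d,m)^{1/2}S$.*

*Proof.* See Appendix A.5. ∎

**Theorem 3.** *Fix $\rho>0$. As $w\to0$, uniformly over all $d\ge2$,*
$$\log D_{2,d}(w)=\Big(\frac12+o(1)\Big)\log\Lambda\big(d,\lceil2L/\log L\rceil\big).$$

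*Proof.* The factors defining $\Lambda$ are at least $2$ and nonincreasing in $j$. So $m\mapsto\log\Lambda(d,m)$ is increasing, concave, zero at $0$, and at least $m\log2$. Multiplying $m$ by $1+o(1)$, or adding $O(\sqrt m)$ to $\log\Lambda$, therefore changes $\log\Lambda$ by a factor $1+o(1)$, uniformly in $d$. Apply Lemma 4 and Remark 1. ∎

## 4. Consequences for DP-Distribution Matching

**What a small loss certifies.** Fix $d\ge2$, $\rho$ and $1<q<\infty$. Theorem 1 gives
$$W\le S^{\,1-(c_q+o(1))/\log\log(1/S)}\qquad\text{as }S\to0,$$
and shows that $c_q$ cannot be lowered. This is a sharp quantitative form of the identity of indiscernibles for DP-SWD.

**When dimension takes over.** We have $(d/m)^m\le\Lambda(d,m)\le(e(2+d/m))^m$. For each fixed $\alpha>0$, Theorem 3 therefore gives
$$D_{2,\lceil L^\alpha\rceil}(w)=w^{-\max(\alpha-1,\,0)+o(1)}.$$
The same bounds show that $D_{2,d}(w)=w^{-o(1)}$ if and only if $d\le L^{1+o(1)}$. The nearly linear certificate thus requires an accuracy that is almost exponentially small in the dimension.

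**Other laws of directions.** Replace the uniform law of $u$ by any fixed law $\pi$ on the sphere. Rotating $\mu,\nu$ together preserves $W$, and the average of $\int W_u^q\,d\pi$ over all rotations is $S^q$. Some rotation makes this integral at most $S^q$. Hence the lower bounds of Theorems 1–3 hold for every $\pi$.

## 5. Related Works

### 5.1 Sliced and Smoothed Distances

Bonnotte (2013) proved a Hölder comparison between sliced and full Wasserstein distances on a ball. Sharp exponents are due to Carlier et al. (2025) for $q=1$, to Bobkov and Götze (2024) and Niles-Weed and Shkrob (2026) for the max-sliced distance with $q=1$, and to Zighem (2026) for all orders. These results concern unsmoothed measures. Our proof of Theorem 2 borrows the ridge decomposition used by Carlier et al. and by Zighem. Its example is a polynomial analogue of Zighem's flat oscillation.

The smoothed distance is studied by Goldfeld and Greenewald (2020) and Nietert et al. (2021). Alaya et al. (2024) study the topology, sample complexity and noise dependence of its sliced version. We know of no earlier sharp comparison between these two smoothed distances.

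### 5.2 Gaussian Mixtures and Extremal Polynomials

The closest work in method is Jung and Gao (2026). They bound the Hellinger distance between Gaussian mixtures by a power $1-O(1/\log\log(1/\mathrm{TV}))$ of the total variation, and place the best constant between $0.33$ and $2$. We follow their plan of truncating a Hermite expansion at degree about $2L/\log L$ and realizing an extremal polynomial by moment matching. The scale $L/\log L$ is therefore not new. What is new is the lower bound for slicing, the exact constant at every order $1<q<\infty$, and the dependence on dimension.

Several other ingredients are known.

* The linear interpolation in Lemma 1 is the argument used by Peyre (2018).
* The number $\Lambda(d,m)^{-1/2}$ is a singular value of the Gaussian-weighted Radon transform (Davison, 1981). Interlaced polygons are a classical example in tomography.
* Bounding polynomials through analytic discs is a standard method of pluripotential theory (Magnússon and Sigurdsson, 2007).
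* The equilibrium problem behind the lower bound of Lemma 3, a quadratic field with a point charge, was solved by Byun (2024), and our rational map is of the form found there. We prove what we need about it directly.

## 6. Conclusion

For bounded distributions in fixed dimension, the privacy noise makes slicing almost lossless, and we have identified the loss that remains. The results concern the population distance. They do not include the error from finitely many samples or directions, and they leave the privacy analysis unchanged. For $q\ne2$ we have not determined the distortion when $d$ grows.

## Appendix

### A.1 Proof of Lemma 1

Let $p=q/(q-1)$.

**Localization.** Let $P$ be any polynomial of degree at most $m$. Since $c|\xi|^2\le Q\le C|\xi|^2$, we have $|P|\le e^{Cm}N(P)$ on $|\xi|=\sqrt m$. The maximum principle on complex lines then gives $|P(\xi)|\le s^me^{Cm}N(P)$ when $|\xi|=s\sqrt m$ and $s\ge1$.

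So for each $M>0$ there is $T$, independent of $m$, such that $|P|\le N(P)e^{Q-M|\xi|}$ on $|\xi|\ge T\sqrt m$. Consequently $N(P)$ is attained on $|\xi|\le T\sqrt m$, and
$$|P(\xi)|\le N(P)\,e^{Q(\xi)+MT\sqrt m-M|\xi|}\qquad\text{for all }\xi.\tag2$$

**Second inequality.** Let $(X,Y)$ be an optimal coupling of $\mu*\gamma$ and $\nu*\gamma$. Then
$$F(\xi)=e^{-\xi\cdot\xi/2}\,\mathbb E[e^{\xi\cdot X}-e^{\xi\cdot Y}].$$
With $a=\operatorname{Re}\xi$, the integrand has modulus at most $|\xi||X-Y|(e^{a\cdot X}+e^{a\cdot Y})$. Each of the two exponentials has $L^p$ norm at most $e^{\rho|a|+p|a|^2/2}$. Hölder's inequality gives
$$|F(\xi)|\le2|\xi|\,e^{\rho|\xi|+Q(\xi)}\,W.\tag3$$
Apply (3) at the point where $N(P)$ is attained. For the remainder, note that $\sum_{j>m}2(\rho T\sqrt m)^j/j!\le\epsilon_m$.

**First inequality.** Define $v$ by
$$\gamma(x)v(x)=\int\!\!\int_0^1y\,\gamma(x-sy)\,ds\,d\eta(y).$$
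Then $-\operatorname{div}(\gamma v)=\eta*\gamma$. So the curve $\pi_s=((1-s)\nu+s\mu)*\gamma$ solves the continuity equation with velocity $\gamma v/\pi_s$. By Jensen's inequality, $\pi_s(x)\ge\gamma(x)e^{x\cdot y_s-\rho^2/2}$, where $y_s\in\mathbb B_\rho$ is the mean of $\pi_s$. Hence
$$W\le C\sup_{|y|\le\rho}\Big(\int|v(x)|^qe^{(q-1)x\cdot y}\gamma(x)\,dx\Big)^{1/q}.\tag4$$

Expanding $\gamma(x-sy)/\gamma(x)=\mathbb Ee^{s(x+iZ)\cdot y}$ gives $v=\sum_{j\ge1}v_j$, where
$$v_j(x)=\frac1{j!}\int y\,\mathbb E\big((x+iZ)\cdot y\big)^{j-1}d\eta(y)=\frac1j\mathcal H(\nabla F_j)(x).$$
One-dimensional Gaussian moments give $\|v_j\|_{L^{2q}(\gamma)}\le(Cr/\sqrt j)^j$. Therefore
$$\|v_{>m}\|_{L^{2q}(\gamma)}\le r^m\epsilon_m.\tag5$$
By Cauchy–Schwarz, $v_{>m}$ contributes at most $r^m\epsilon_m$ to (4). The constants in (4), in (5) and in this last step do not depend on $d$. Also, (5) holds for $q=1$.

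The remaining part is $v_{\le m}=\mathcal HG$, where $G(\xi)=\int_0^1\nabla P(s\xi)\,ds$. Within distance $1$ of $\xi$, the function $Q$ changes by at most $C(1+|\xi|)$. Cauchy's estimate and (2) thus give $N(\partial_iP)\le e^{C\sqrt m}N(P)$. Since $Q(s\xi)\le Q(\xi)$, each coordinate of $G$ obeys the same bound.

Shifting the contour in the definition of $\mathcal H$ gives
$$\mathcal HG(x)=(2\pi)^{-d/2}\int_{\mathbb R^d}G(\xi)\,e^{(\xi-x)\cdot(\xi-x)/2}\,db,\qquad\xi=x/p+ib.$$
On this contour, $Q(\xi)+\frac12\operatorname{Re}[(\xi-x)\cdot(\xi-x)]=|x|^2/(2q)$. Applying (2) to $G$ with $M=2p(\rho+1)$ yields
$$|v_{\le m}(x)|\le e^{C\sqrt m}N(P)\,e^{|x|^2/(2q)-(\rho+1)|x|}.$$
Substituting in (4) finishes the proof. ∎

### A.2 Proof of Lemma 2

Suppose a polynomial of degree at most $m$ is bounded by $1$ on the real ball $\mathbb B_s$. Then its coefficient of index $\alpha$ is at most $C^ms^{-|\alpha|}$ in modulus. To see this, expand it in products of Chebyshev polynomials on an inscribed cube. There are at most $(m+1)^d$ terms, each with coefficient at most $2^d$, and the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$.

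Applied to $b\mapsto P(ib)$ with $s=\sqrt m$, this gives
$$|p_\alpha|\le C^mm^{-|\alpha|/2}N_0(P).\tag6$$

On real polynomials $g=\sum g_\alpha y^\alpha$ of degree at most $2m$, consider the functional $g\mapsto\sum\alpha!\,p_\alpha g_\alpha$. Use the coefficient bound for $g$, then (6) and $\alpha!\le m^{|\alpha|}$. They show that its norm, relative to the supremum norm on $\mathbb B_\rho$, is at most $(C\sqrt m)^m$.

By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\eta_0$ on $\mathbb B_\rho$ of total variation at most $(C\sqrt m)^m$. This measure is nonzero and has total mass $P(0)=0$. Let $1/\lambda$ be the common mass of its positive and negative parts. Take $\mu=\lambda\eta_0^+$ and $\nu=\lambda\eta_0^-$. ∎

### A.3 Proof of Lemma 3

**Reduction to two variables.** Every $\xi\in\mathbb C^d$ lies in the complexification of a real plane. Conversely, a polynomial in $(\xi_1,\xi_2)$ has the same norms $N$ and $N_K$ in every dimension $d\ge2$. So we may take $d=2$.

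In the coordinates $z_1=\xi_1+i\xi_2$ and $z_2=\xi_1-i\xi_2$,
$$K=\{|z_1|=|z_2|\},\qquad Q=\frac q{4(q-1)}\Big[\frac{|z_1|^2+|z_2|^2}2+\Big(\frac2q-1\Big)\operatorname{Re}z_1z_2\Big].$$
Dilating $z$ shows that $A(m)$ is unchanged when $Q$ is multiplied by a positive constant. After changing the sign of $z_2$ if necessary, we may take
$$Q(z)=\tfrac12(|z_1|^2+|z_2|^2)-\kappa\operatorname{Re}z_1z_2.$$

**Upper bound.** Let $t$ satisfy (1), and let $|P|\le e^Q$ on $K$. We show that $|P(z)|\le t^{-m/2}e^{Q(z)}$ for $z\notin K$.

Both $Q$ and $K$ are invariant under swapping the coordinates and under $z\mapsto(e^{i\theta}z_1,e^{-i\theta}z_2)$. So assume $z=s(1,\omega)$, with $s>0$ and $r=|\omega|<1$. Put $a=t\ominus r$, so that $t\ominus a=r$.

Set $\beta=-a$ if $r\le t$, and $\beta=-a\omega/r$ otherwise. In both cases $\operatorname{Re}\beta\le-a$. Also $|\beta-\omega|/|1-\bar\omega\beta|\le t$. In the first case this is the hyperbolic triangle inequality through $0$, and in the second it is an equality. By Schwarz–Pick interpolation there is a finite Blaschke product $B$ with $B(0)=\omega$ and $B(t)=\beta$. Define
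$$\varphi(\zeta)=\frac{t-\zeta}{1-t\zeta},\qquad H=\frac1{1-t\kappa a},\qquad h(\zeta)=1+\frac{(H-1)(1-t^2)\zeta}{t(1-t\zeta)}.$$
Then $h(0)=1$ and $h(t)=H$. The mean of $|h|^2$ on the unit circle is $1+(H-1)^2(1-t^2)/t^2$.

Consider the curve, defined up to sign,
$$z(\zeta)=\pm s\,h(\zeta)\sqrt{t/\varphi(\zeta)}\,\big(1,B(\zeta)\big).$$
It passes through $\pm z$ at $\zeta=0$, and it lies in $K$ for $|\zeta|=1$. The function
$$\max_\pm\log|P(\pm z(\zeta))|+\tfrac m2\log|\varphi(\zeta)|$$
is subharmonic in the disc away from $t$ and bounded above near $t$. It therefore extends subharmonically across $t$. Hence $\log|P(z)|+\frac m2\log t$ is at most the mean $\bar Q$ of $Q(z(\zeta))$ on the circle.

The residues at $0$ and $t$ show that $h^2B/\varphi$ has mean $[\omega-(1-t^2)H^2\beta]/t$. Thus
$$\frac{\bar Q-Q(z)}{s^2}=t+(1-t^2)\Big[\frac{(H-1)^2}t+\kappa H^2\operatorname{Re}\beta\Big]-\frac{1+r^2}2\ \le\ (t\ominus\kappa a)-\frac{1+r^2}2.$$
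If $r\le t$, the right side is nonpositive by (1). If $r>t$, then $a<0$, so $t\ominus\kappa a\le t\ominus a=r\le(1+r^2)/2$. Taking $t=t_q$ proves the upper bound.

**Lower bound.** If $\kappa=0$, the polynomial $z_1^m$ has ratio $2^{m/2}$. So let $\kappa>0$ and $t_q<t<1$. Choose $a\in(0,t)$ that violates (1), and put
$$b=\kappa a,\qquad n_0=(1-\kappa)(1-\kappa a^2),\qquad n_\infty=(1-\kappa)(1+\kappa a^2).$$
Violating (1) is an open condition, so we may assume that $n_0/n_\infty$ is rational. For $s\in\{a,b\}$, set
$$B_s(\zeta)=\frac{\zeta-s}{1-s\zeta},\qquad E_s(\zeta)=1+s^2-s\Big(\zeta+\frac1\zeta\Big),\qquad f=\frac{E_bB_a}{B_b}=\frac{(1-b\zeta)^2}\zeta B_a.$$

*Step 1: $f$ is univalent on the unit disc.* For $\zeta=e^{i\theta}$,
$$|f|=E_b=|1-b\zeta|^2,\qquad\arg f=2\arg\big(1+ab-(a+b)\cos\theta+i(a-b)\sin\theta\big).$$
On $0<\theta<\pi$, the modulus has positive derivative and the argument lies in $(0,\pi)$. At $\theta=0,\pi$, the argument vanishes and has nonzero derivative. By conjugation symmetry, $f$ maps the circle clockwise onto a smooth Jordan curve.

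In the disc, $f$ has a single simple pole. By the argument principle, it maps the disc conformally onto the exterior $\Omega$ of the curve, including $\infty$. Let $\Delta$ be the compact complement of $\Omega$. Note that $0=f(a)\in\Omega$.

*Step 2: an inequality on the disc.* Let
$$\Psi=\operatorname{Re}E_b-|f|-n_\infty\log|\zeta|+n_0\log|B_a|.$$
The identities $E_sB_s'/B_s=(1-s^2)/\zeta$ and $E_b=\kappa E_a+n_0$ give
$$E_b\frac{f'}f-E_b'=n_0\frac{B_a'}{B_a}-\frac{n_\infty}\zeta.$$
It follows that
$$2\partial_\zeta\Psi=(E_b-|f|)\,f'/f.\tag7$$
So $\Psi$ and its gradient vanish on the circle. Moreover $\Psi\to-\infty$ at $a$, and also at $0$ because $b<a$.

At an interior critical point, (7) gives $E_b=|f|$. This forces $\zeta$ to be real and $|B_a|=|B_b|$, so $b<\zeta<a$. There $E_b'>0$. Also $f'/f<0$, because $f$ increases from $-\infty$ to $0$ on $(0,a)$. By (7), the second derivative of $\Psi$ in the imaginary direction is $-E_b'f'/f>0$. Hence $\Psi$ has no interior local maximum, and $\Psi\le0$.

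*Step 3: a logarithmic potential.* For $x\in\mathbb C$, define
$$V(x)=|x|-\kappa\operatorname{Re}x+\begin{cases}\Psi(f^{-1}(x)),&x\in\Omega,\\0,&x\in\Delta.\end{cases}$$
By Step 2, $V\le|x|-\kappa\operatorname{Re}x$, and $V$ is $C^1$ across $\partial\Delta$. On $\Omega$,
$$V(f(\zeta))=\operatorname{Re}(E_b-\kappa f)-n_\infty\log|\zeta|+n_0\log|B_a|.\tag8$$
The poles of $E_b$ and $\kappa f$ at $0$ cancel. So $V$ is harmonic on $\Omega\setminus\{0,\infty\}$. It equals $n_0\log|x|+O(1)$ near $0$ and $n_\infty\log|x|+O(1)$ near $\infty$. Inside $\Delta$ its Laplacian is $1/|x|$. Liouville's theorem gives
$$V(x)=C_0+n_0\log|x|+U(x),\qquad U(x)=\int\log|x-y|\,d\vartheta(y).$$
Here $\vartheta$ has the bounded density $1/(2\pi|y|)$ on $\Delta$, and its mass is $n_\infty-n_0$.

*Step 4: polynomials.* Let $M\to\infty$ along an arithmetic progression on which $j=M(n_\infty-n_0)$ and $\ell=2Mn_0$ are integers. Choose monic polynomials $g_j$ of degree $j$, with zeros in $\Delta$, whose zero-counting measures divided by $M$ converge weakly to $\vartheta$. Then $M^{-1}\log|g_j|\to U$ pointwise off $\Delta$.

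We also have $M^{-1}\log|g_j|\le U+o(1)$ uniformly on $\mathbb C$. On $\Delta$, this follows by truncating the logarithm from below, since $\vartheta$ has bounded density. It extends to $\Omega$ by the maximum principle.

Set $P(z)=e^{MC_0}z_1^\ell\,g_j(z_1z_2)$, which has degree $m=2Mn_\infty$. Uniformly on $K$,
$$M^{-1}\log|P|\le V(z_1z_2)+o(1)\le Q+o(1).$$
Now take $z_1=(1-bt)/\sqrt t$ and $z_2=rz_1$, where $r=t\ominus a>0$. Then $z_1z_2=f(t)$ and $E_b(t)=z_1^2\,(t\ominus\kappa a)$. By (8),
$$M^{-1}\log|P(z)|-Q(z)\ \longrightarrow\ n_\infty\log\frac1t+z_1^2\Big[(t\ominus\kappa a)-\frac{1+r^2}2\Big].$$
The bracket is positive by the choice of $a$. Using the weight $MQ$, we obtain $A(m)\ge t^{-m/2}e^{-o(m)}$ along an arithmetic progression of degrees. Since $A$ is nondecreasing, this holds for all $m$. Finally let $t\downarrow t_q$. ∎

### A.4 Proof of Theorem 2

For a function $f$ of integral zero, let $\|f\|_*$ be the supremum of $|\int\phi f|$ over real 1-Lipschitz $\phi$ with $\phi(0)=0$. For a polynomial $P$, put $f_P=\gamma\,\mathcal HP$. Then
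$$\hat f_P(b):=\int e^{ib\cdot x}f_P(x)\,dx=P(ib)e^{-|b|^2/2},\qquad\mathcal R_uf_P=f_{P_u}.$$
If $P=F_{\le m}$, then $\eta*\gamma-f_P=-\operatorname{div}(\gamma v_{>m})$. Kantorovich duality and (5), in dimensions $d$ and $1$, give
$$\big|W-\|f_P\|_*\big|\le\epsilon_m,\qquad\big|S-\mathbb E_u\|\mathcal R_uf_P\|_*\big|\le\epsilon_m.\tag9$$
For every $P$ of degree at most $m$, (6) gives $|P(\xi)|\le C^mN_0(P)e^{\sqrt m|\xi|}$. Hence
$$|f_P(x)|+|\hat f_P(x)|\le C^mN_0(P)\,e^{-|x|^2/4}.\tag{10}$$

**Upper bound.** Let $P=F_{\le m}$ and $f=f_P$. By (10), $N_0(P)=\sup|\hat f|$ is attained on $|b|\le C\sqrt m$. Since $|\hat f(b)|\le2|b|\,\|f\|_*$, we get $N_0(P)\le C\sqrt m\,\|f\|_*$.

Let $\chi$ be a smooth radial cutoff, equal to $1$ on $\mathbb B_1$ and to $0$ outside $\mathbb B_2$. Let $s=T\sqrt m$. Given a test function $\phi$, put $g=\phi\,\chi(\cdot/s)$, and define $\psi$ by $\hat\psi=\hat g\,\chi(\cdot/s)$. By Parseval's identity and (10), for a large enough constant $T$,
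$$\Big|\int(\phi-\psi)f\Big|\le\int_{|x|>s}|x||f|+Cs^{d+1}\int_{|b|>s}|\hat f|\le\tfrac12\|f\|_*.$$

Fourier inversion in polar coordinates gives
$$\psi(x)=\mathbb E_u(k_s*\mathcal R_ug)(u\cdot x),\qquad\hat k_s(\tau)=C_d|\tau|^{d-1}\chi(\tau/s).$$
Both $\hat k_1$ and its derivative lie in $L^2$, so $k_1\in L^1$ and $\|k_s\|_1=Cs^{d-1}$. The function $g$ is $C$-Lipschitz and supported in $\mathbb B_{2s}$, so $\mathcal R_ug$ is $Cs^{d-1}$-Lipschitz. Therefore
$$\|f\|_*\le Cs^{2d-2}\,\mathbb E_u\|\mathcal R_uf\|_*.$$
By (9), $W\le Cm^{d-1}S+\epsilon_m$. Remark 1 concludes.

**Lower bound.** Let $n$ be large and $b_0=(\sqrt n,0,\dots,0)$. With $\mathcal T_k$ the $k$-th Chebyshev polynomial, set
$$e_n(y)=\sum_{j\le n}\frac{y^j}{j!},\qquad J(s)=\Big(\frac{\mathcal T_{2n+1}(s)}{(2n+1)s}\Big)^{2d}.$$
The polynomial $J$ is even and nonnegative, with $J(0)=1$. It is at most $\min(1,(ns)^{-2d})$ on $[0,1]$, and at most $(2s)^{4nd}$ for $s\ge1$. For a large constant $T$, define $P$, of degree $m=(4d+2)n+1$, by
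$$P(ib)=\frac{b_1}{\sqrt n}\;e_n\Big(\frac{|b|^2}2\Big)\,J\Big(\frac{|b-b_0|}{T\sqrt n}\Big).$$
Let $f=f_P$. Markov's inequality for the Poisson law gives $|\hat f(b_0)|\ge1/2$. Hence $\|f\|_*\ge1/(4\sqrt n)$.

We claim that
$$|\hat f(b)|\le C\,\frac{|b|}{\sqrt n}\,\big(1+\sqrt n\,|b-b_0|\big)^{-2d}.\tag{11}$$
Let $s=|b-b_0|/(T\sqrt n)$ and $y=|b|^2/2$. For $s\le1$, use $e_n(y)e^{-y}\le1$. For $s\ge1$, use $e_n(y)e^{-y}\le2^ne^{-y/2}$ and $|b|\ge Ts\sqrt n/2$. These give $e_n(y)e^{-y}J(s)\le e^{-ns^2}$ once $T$ is large. This proves (11), and in particular $N_0(P)\le C$.

The antiderivative of $\mathcal R_uf$ is $I_u=-f_{P_u(\tau)/\tau}$, and $|\hat I_u(\tau)|=|\hat f(\tau u)|/|\tau|$. Let $\theta$ be the angle between $u$ and $b_0$, so that
$$|\tau u-b_0|^2=(\tau-\sqrt n\cos\theta)^2+n\sin^2\theta.$$
By (11) and Plancherel's theorem, $\|I_u\|_2\le Cn^{-3/4}(1+n\sin\theta)^{-d}$. Use Cauchy–Schwarz on $[-C\sqrt n,C\sqrt n]$, and (10) in dimension one outside this interval. We get
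$$\|\mathcal R_uf\|_*\le\|I_u\|_1\le Cn^{-1/2}(1+n\sin\theta)^{-d}+e^{-n}.$$
The density of $\theta$ is proportional to $\sin^{d-2}\theta$. Hence $\mathbb E_u\|\mathcal R_uf\|_*\le Cn^{-1/2}n^{-(d-1)}$.

Replace the coefficients of $P$ by their real parts or by their imaginary parts. Both choices keep the upper bounds on $N_0(P)$ and on the slices, and one of them keeps half of $\|f\|_*$. Divide by a constant and apply Lemma 2. Then use (9) at degree $2m$, where the error $(C/m)^m$ is negligible. This gives $W\ge(c/\sqrt m)^m$ and $W/S\ge cm^{d-1}$. The degrees $m$ form an arithmetic progression, so Remark 1 concludes. ∎

### A.5 Proof of Lemma 4

Here constants depend only on $\rho$. In one variable, with $q=2$, we have $\|P\|_{\mathcal H}^2=\pi^{-1}\int_{\mathbb C}|P|^2e^{-|\tau|^2}$. For degree at most $m$, Cauchy–Schwarz and the localization in A.1 give
$$N(P)\le\|P\|_{\mathcal H}\le C\sqrt m\,N(P).\tag{12}$$

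**(a)** Let $P=F_{\le m}$ and $\delta=m^{-1/2}$. For $|y|\le\rho$, Hölder's inequality and hypercontractivity give
$$\int|v_{\le m}|^2e^{x\cdot y}\gamma(x)\,dx\le(1+2\delta)^m\,e^{(1+1/\delta)\rho^2/2}\,\|v_{\le m}\|_{L^2(\gamma)}^2.$$
Also $\|v_{\le m}\|^2_{L^2(\gamma)}=\sum_{j\le m}\|F_j\|_{\mathcal H}^2/j$. So (4) and (5) yield
$$W\le e^{C\sqrt m}\|P\|_{\mathcal H}+\epsilon_m.\tag{13}$$

The polynomial $F_j-\mathcal HF_j$ has degree less than $j$, so it is orthogonal to $\mathcal HF_j$ in $L^2(\gamma)$. Thus $\mathbb EF_j(Z)^2\ge\|F_j\|_{\mathcal H}^2$. By homogeneity,
$$\mathbb E_u\|P_u\|_{\mathcal H}^2=\sum_{j\le m}j!\,\mathbb E_uF_j(u)^2=\sum_{j\le m}\frac{\mathbb EF_j(Z)^2}{\Lambda(d,j)}\ge\frac{\|P\|_{\mathcal H}^2}{\Lambda(d,m)}.\tag{14}$$

Since $\mathbb Eu_1^{2j}\le2^j/\Lambda(d,j)$, we have
$$(\mathbb E_uF_j(u)^2)^{1/2}\le\frac{2(\sqrt2\rho)^j}{j!\,\Lambda(d,j)^{1/2}}.$$
So $\sup_{|\tau|\le C\sqrt m}|F_u-P_u|$ has $L^2(du)$ norm at most $\Lambda(d,m)^{-1/2}\epsilon_m$. Lemma 1 on each slice and (12) now give
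$$(\mathbb E_u\|P_u\|_{\mathcal H}^2)^{1/2}\le e^{C\sqrt m}S+\Lambda(d,m)^{-1/2}\epsilon_m.$$
Combining this with (13) and (14) proves (a).

**(b)** Place the polygons in the first coordinate plane, with a vertex of $\mu$ at $(\rho,0,\dots,0)$. Let $z_1=\xi_1+i\xi_2$ and $z_2=\xi_1-i\xi_2$. At the vertex $y$ of angle $\theta$,
$$\xi\cdot y=\tfrac\rho2(z_1e^{-i\theta}+z_2e^{i\theta}).$$
The integral $\int e^{in\theta}d\eta$ equals $2$ if $n$ is an odd multiple of $m$, and $0$ otherwise. Hence
$$F(\xi)=2\sum_{\substack{j,l\ge0\\ l-j\in m(2\mathbb Z+1)}}\Big(\frac\rho2\Big)^{l+j}\frac{z_1^lz_2^j}{l!\,j!}.$$

Put $a_m=(\rho/2)^m/\sqrt{m!}$. Apply (3) at $z_1=\sqrt{2m}$, $z_2=0$, with all other coordinates zero, so that $|\xi|^2=m$. All terms of $F$ are nonnegative there. Keeping the term $(l,j)=(m,0)$ and using Stirling's formula gives
$$W\ge e^{-C\sqrt m}\,2^{m/2}a_m\ge(c/\sqrt m)^m.\tag{15}$$

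For a direction $u$, let $r^2=u_1^2+u_2^2$. The projected measures are supported in $[-r\rho,r\rho]$. Only terms with $|l-j|=m$ occur in $P=F_{\le2m}$. Using $(m+2j)!\,m!\le4^j\,((m+j)!)^2$, we get
$$\|P_u\|_{\mathcal H}\le4\sum_{j\ge0}\frac{(r\rho/2)^{m+2j}\sqrt{(m+2j)!}}{j!\,(m+j)!}\le4e^{\rho^2/2}a_mr^m.$$
By (12) and Lemma 1 at degree $2m$, whose remainder is at most $Ca_mr^m$, we have $W_u\le e^{C\sqrt m}a_mr^m$. Finally $\mathbb E_ur^{2m}=2^m/\Lambda(d,m)$, so
$$S\le e^{C\sqrt m}\,2^{m/2}a_m\,\Lambda(d,m)^{-1/2}.$$
Comparing with (15) proves (b). ∎
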